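# Generalization of Bayesian Metric Learning under Label Noise via One Replacement Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*— Wang and Tan bounded the generalization error of Bayesian large margin nearest neighbor metric learning on a training set with label noise. Their derivation combines a robustness analysis of the algorithm, two assumptions on its behavior, and a quoted Rademacher bound. In this paper, we give a short proof of their inequality that uses none of these. It consists of one inequality, which replaces the centered loss of a single triplet by a random linear term, and one supermartingale. No constant is worsened, and the bound holds for all hypotheses at once. With the original additive convention for the empirical error, the label noise term can even be deleted. Independently, we prove their bounded influence statement, and we establish in expectation the decay of influence that they assumed.**

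***Index Terms*— Distance metric learning, label noise, generalization error, supermartingale.**

## I. Introduction

Distance metric learning (DML) fits a Mahalanobis distance to labeled examples. A standard method is large margin nearest neighbor classification (LMNN) [2], whose loss on one wrongly labeled triplet can be very large. Wang and Tan [1] therefore proposed a Bayesian version, BLMNN. Their main guarantee [1, Theorem 2] bounds its generalization error when a fraction of the training triplets is noisy.

Two types of argument are commonly used for such bounds. One type is algorithmic stability [3], applied to regularized DML in [4]. It requires control of the algorithm, which is awkward for a stochastic variational iteration. The other type is Rademacher analysis [5], applied to DML in [6]. It ignores the algorithm, but needs a chain of tools: symmetrization with a ghost sample, the contraction lemma [7], and McDiarmid's inequality.

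The proof in [1] uses both types. It quotes a Rademacher bound for the model trained on the clean triplets, and then inserts the noisy triplets one by one. Along the way it assumes that the influence of a triplet decays inversely with the sample size, and that the variational solution on clean data minimizes the LMNN objective. The shortest alternative we know from published results is to apply [5, Theorem 26.12] to the clean subset at the final model. This still leaves the whole chain of tools inside the citation.

In this work, we prove the bound from first principles. A single inequality about one triplet passes directly from the centered loss to a linear function. It does the work of both symmetrization and contraction, and the induction that iterates it also gives the tail bound.

The ideas have the following precedents. Comparing two maximizers in the presence of an arbitrary offset is the device behind the contraction lemma [7], [8]. Resampling one example is standard in stability arguments [3]. Our potential, with an observed past and a randomly signed future, is modeled on the relaxations of Rakhlin, Shamir and Sridharan [9]. The exponential moment step is that of Hoeffding and Azuma [10], [11]. Our contribution is to merge them into one short argument.

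Sec. II fixes the setting, Sec. III states the results, and Sec. IV concludes. The complete proof of the main theorem is in Appendices B and C.

## II. The Bayesian LMNN Method

### A. Preliminary

A triplet consists of an anchor $x_i$, a neighbor $x_j$ with the same label, and a neighbor $x_l$ with a different label. We identify it with the vector

$$x=\mathrm{vec}\big[(x_i-x_j)(x_i-x_j)^\top-(x_i-x_l)(x_i-x_l)^\top\big]\in\mathbb R^M .$$

If $\gamma$ is the vectorized Mahalanobis matrix, then $\gamma^\top x=d_{ij}^2-d_{il}^2$. The hypothesis class is

$$\mathcal H=\{\gamma\in\mathbb R^M:\|\gamma\|_\infty\le B\}.$$

We write $R=\sqrt M B$, so that $\|\gamma\|_2\le R$ on $\mathcal H$. The loss is

$$L(\gamma,x)=\phi(\gamma^\top x)+C_{\rm reg}\|\gamma\|_2^2,\qquad \phi(y)=\max(1+y,0),\tag{1}$$

where $C_{\rm reg}\ge0$.

In [1], the constant $C_L$ serves both as a Lipschitz constant of $\phi$ (eq. (56) there) and as a Lipschitz constant of $L$ in $\gamma$ (eq. (58) there). We keep this convention. The second meaning is needed only for case (b) of Theorem 2.

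### B. Training via Stochastic Variational Inference

Let the prior be $\mathcal N(\mu_0,\sigma^2I)$, and let the training set $S$ contain $N$ triplets. As in [1, Appendix C], distances in the input space are measured by $\mu_0$. Triplets that already meet the margin are discarded, so every training triplet has $1+\mu_0^\top x>0$.

The algorithm starts from $\gamma^0=\mu_0$. At each step $t=1,\dots,T$, it draws $x$ uniformly from $S$ and sets

$$\gamma^t=(1-\rho_t)\gamma^{t-1}+\rho_t\,G_N(\gamma^{t-1},x),\qquad 0<\rho_t\le1,\tag{2}$$

where

$$G_N(\gamma,x)=\mu_0-\frac{1+\mu_0^\top x+\lambda}{\|x\|_2^2+\lambda/(\sigma^2N)}\,x,\qquad \lambda=1+|1+\gamma^\top x|.\tag{3}$$

These are eqs. (7) and (11)–(13) of [1] for the posterior mean, with terms collected. The learnt model is $\bar\gamma^S=\gamma^T$. As in [1], it is taken to lie in $\mathcal H$. The main theorem uses nothing else about the algorithm.

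## III. Theoretic Analysis

We first treat robustness, which gives meaning to the parameter $\beta$ in the bound of [1]. We then treat the generalization error, by an independent argument.

### A. Robustness Against Label Noise

In [1], a triplet is *label noisy* if $\mu_0^\top x\ge C_d$, for a threshold $C_d>0$.

*Definition 1 ($\beta$-Robustness [1]):* An algorithm is $\beta$-robust if $\|\bar\gamma^S-\bar\gamma^{S,z'}\|_2\le\beta$ whenever a label noisy triplet $z'$ is added to a training set $S$.

Theorem 1 of [1] asserts that BLMNN is $\beta$-robust for some $\beta$. Its proof bounds one training step by $R(2+3/C_d)$. It then assumes that influence decays with the sample size, and arrives at

$$\beta=\frac{C_\gamma}{|S|}\,R\Big(2+\frac3{C_d}\Big),\tag{4}$$

with an unspecified constant $C_\gamma$ depending on $T$ and $\mathcal H$. The following theorem proves the assertion, and gives a sense in which the decay holds.

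*Theorem 1:* (a) BLMNN is $\beta$-robust with $\beta=2R$.

(b) Suppose that all iterates lie in $\mathcal H$, as in [1, Appendix D], and that $|S|\ge\|\mu_0\|_2^2/(4\sigma^2)$. Then the runs on $S$ and on $\{S,z'\}$ can be coupled so that

$$E\|\bar\gamma^S-\bar\gamma^{S,z'}\|_2\le\frac{4RT}{|S|+1}.\tag{5}$$

(The proof is in Appendix A.)

Thus eq. (4) holds in expectation with $C_\gamma=2T$. Part (b) improves on part (a) when $2T\le|S|$.

The expectation cannot be removed. Let $T=1$, let $S$ consist of copies of one triplet $x$, and let $z'$ not be parallel to $x$. With positive probability the second run draws $z'$. By eq. (3), the two outputs then differ in the direction orthogonal to $x$, by a positive amount that does not decrease with $|S|$.

### B. Generalization Error in the Presence of Label Noise

Write $S=\{S_C,S_N\}$ for the clean and noisy subsets, and let $\xi=|S_N|/|S|$ be the noise level. The clean subset consists of $n=|S_C|\ge1$ independent triplets from a distribution $\mathcal D$ supported on

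$$\|x\|_2\le C_d/R.\tag{6}$$

This is the condition on normal triplets under which eq. (56) of [1] is stated. It has to be read as a hypothesis, there as here, because Lemma 1 of [1] constrains only noisy triplets. We assume nothing about $S_N$, which may depend on $S_C$.

Let $L_{\mathcal D}(\gamma)=E_{X\sim\mathcal D}L(\gamma,X)$, and let $L_{S_C}$ and $L_{S_N}$ be the mean losses on the two subsets, with $L_{S_N}=0$ if $S_N$ is empty. Let $C_m$ be the maximum of $L(\gamma,x)$ over $\gamma\in\mathcal H$ and $x$ in the support of $\mathcal D$. The centered loss is

$$g(\gamma,x)=L_{\mathcal D}(\gamma)-L(\gamma,x).$$

The following lemma says that, inside a maximum, the centered loss may be replaced by a random linear term.

*Lemma 1 (Replacement):* Let $F$ be any real function on a nonempty finite set $\mathcal H_0\subset\mathcal H$. Let $X\sim\mathcal D$, and let $s$ be an independent uniform sign. Then

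$$E\max_{\gamma\in\mathcal H_0}\big[F(\gamma)+g(\gamma,X)\big]\le E\max_{\gamma\in\mathcal H_0}\big[F(\gamma)+2C_L\,s\,\gamma^\top X\big].\tag{7}$$

(The proof is in Appendix B.)

Applying the lemma once for each clean triplet gives the main theorem. In [1, eq. (60)], the empirical error $L_S$ is additive over the two subsets. Since one could also read $L_S$ as the mean loss over $S$, we cover both conventions.

*Theorem 2:* Let $\delta\in(0,1)$. With probability at least $1-\delta$, every $\gamma\in\mathcal H$ satisfies

$$L_{\mathcal D}(\gamma)\le L_{S_C}(\gamma)+\frac{2C_LC_d}{\sqrt{|S_C|}}+C_m\sqrt{\frac{2\ln(1/\delta)}{|S_C|}}.\tag{8}$$

On the same event, for every $S_N$ and every output $\bar\gamma^S\in\mathcal H$,

$$L_{\mathcal D}(\bar\gamma^S)\le L_S(\bar\gamma^S)+\frac{2C_LC_d}{\sqrt{|S_C|}}+C_\beta\frac{\xi}{1-\xi}+C_m\sqrt{\frac{2\ln(2/\delta)}{|S_C|}},\tag{9}$$

where $C_\beta=C_L\beta|S_C|$, in each of the following cases:

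(a) $L_S=L_{S_C}+L_{S_N}$ as in [1], and $\beta\ge0$ is arbitrary;

(b) $L_S$ is the mean loss over $S$, and $\beta\ge2R/|S|$.

(The proof is in Appendix C.)

Eq. (9) is the inequality of [1, Theorem 2]. Case (a) proves it whatever the value of $\beta$, and shows that the noise term can be deleted. The same holds if $L_S$ is the unnormalized sum of the losses. Case (b) includes both values of $\beta$ from Theorem 1, and the value in eq. (4) for every $C_\gamma\ge1$. Since $C_\gamma$ is an unspecified constant in an upper bound, it can always be taken to be at least 1.

### C. Summary

The proof of Theorem 2 uses no robustness estimate, no limit $|S|\to\infty$, no model trained on clean data alone, and no assumption on the accuracy of variational inference. It also quotes no result from learning theory. Beyond Lemma 1, it needs only convexity, the Cauchy–Schwarz inequality and Markov's inequality.

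The proof also clarifies the comparison with LMNN made in [1]. Eq. (9) holds for every algorithm with values in $\mathcal H$, including LMNN constrained to $\mathcal H$. The appearance of the clean constant $C_d$, rather than a bound on the noisy triplets, is therefore not specific to Bayesian inference.

## IV. Conclusion

We have derived the label noise generalization bound for Bayesian LMNN from one replacement inequality, with fewer assumptions and for all hypotheses at once. We have also proved, in expectation, the decay of influence that the original analysis assumed. Explaining the observed advantage of BLMNN over LMNN would require a further step, such as a bound on the clean empirical error $L_{S_C}(\bar\gamma^S)$.

## Appendix A

*Proof of Theorem 1:*

(a) Both outputs lie in $\mathcal H$, whose diameter is $2R$.

(b) We follow the coupling method of Hardt, Recht and Singer [12]; see also [13]. The additional point here is that the update itself depends on $N=|S|$.

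First, $G_N(\cdot,x)$ is 1-Lipschitz. Put $a=1+\mu_0^\top x>0$, $h=\|x\|_2^2$ and $\tau=1/(\sigma^2N)$. The fraction in eq. (3) is $(a+\lambda)/(h+\tau\lambda)$, and its derivative in $\lambda$ is $(h-\tau a)/(h+\tau\lambda)^2$. Since $\lambda\ge1$ and $\lambda$ is $\sqrt h$-Lipschitz in $\gamma$, the Lipschitz constant of $G_N(\cdot,x)$ is at most $h|h-\tau a|/(h+\tau)^2$. This is at most 1, because $h-\tau a\le h$ and

$$\tau a-h\le\tau+\tau\|\mu_0\|_2\sqrt h-h\le\tau+\tfrac14\tau^2\|\mu_0\|_2^2\le2\tau .$$

Second, replacing $N+1$ by $N$ multiplies the fraction by a number in $[N/(N+1),1]$. Hence, at every $(\gamma,x)$,

$$\|G_N-G_{N+1}\|_2\le\frac{\|G_{N+1}-\mu_0\|_2}{N+1}.\tag{10}$$

Let $\gamma^t$ and $\eta^t$ be the iterates on $S$ and on $\{S,z'\}$, and put $\Delta_t=\|\gamma^t-\eta^t\|_2$. The first run copies the triplet drawn by the second, unless that triplet is $z'$, in which case it draws uniformly from $S$. Both runs then have the correct distribution.

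If both runs use $x$ at step $t$, then

$$\rho_t\big(G_{N+1}(\eta^{t-1},x)-\mu_0\big)=\eta^t-\big[(1-\rho_t)\eta^{t-1}+\rho_t\mu_0\big]$$

is a difference of two points of $\mathcal H$. The Lipschitz property and eq. (10) therefore give $\Delta_t\le\Delta_{t-1}+2R/(N+1)$. The other case has probability $1/(N+1)$, and there $\Delta_t\le2R$. Thus $E\Delta_t\le E\Delta_{t-1}+4R/(N+1)$. Since $\Delta_0=0$, eq. (5) follows. ∎

## Appendix B

*Proof of Lemma 1:*

The regularizer cancels in $g$, so $g(\gamma,x)=\bar\phi(\gamma)-\phi(\gamma^\top x)$, where $\bar\phi(\gamma)=E\phi(\gamma^\top X)$.

Let $u$ maximize $F+g(\cdot,X)$ on $\mathcal H_0$, with ties broken in a fixed order. Let $v$ have the same distribution as $u$ and be independent of $X$. Then $EF(u)=EF(v)$ and $E\bar\phi(u)=E\bar\phi(v)=E\phi(v^\top X)$. Hence the left side of eq. (7) equals

$$E\Big[\tfrac12F(u)+\tfrac12F(v)+\phi(v^\top X)-\phi(u^\top X)\Big].$$

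For each outcome, rename $u,v$ as $p,q$ in such a way that $p^\top X\ge q^\top X$. Since $\phi$ is $C_L$-Lipschitz, the bracket is at most

$$\tfrac12\big[F(p)+2C_L\,p^\top X\big]+\tfrac12\big[F(q)-2C_L\,q^\top X\big].$$

Bound each of the two terms by its maximum over $\mathcal H_0$ and take expectations. The result is the right side of eq. (7). ∎

## Appendix C

*Proof of Theorem 2:*

It suffices to prove eq. (8) on an arbitrary finite set $\mathcal H_0\subset\mathcal H$. Indeed, take increasing finite sets with dense union. By continuity in $\gamma$, the failure event for $\mathcal H$ is the increasing union of their failure events.

Let $X_1,\dots,X_n$ be the clean triplets, and let $s_1,\dots,s_n$ be independent uniform signs, independent of the triplets. For $0\le t\le n$, define

$$W_t=E\bigg[\max_{\gamma\in\mathcal H_0}\Big(\sum_{i\le t}g(\gamma,X_i)+2C_L\sum_{i>t}s_i\gamma^\top X_i\Big)\ \bigg|\ X_1,\dots,X_t\bigg].\tag{11}$$

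At one end, $W_n=n\max_{\mathcal H_0}(L_{\mathcal D}-L_{S_C})$. At the other end, Cauchy–Schwarz and eq. (6) give

$$W_0\le2C_LR\Big(E\Big\|\sum_is_iX_i\Big\|_2^2\Big)^{1/2}=2C_LR\big(nE\|X_1\|_2^2\big)^{1/2}\le2C_LC_d\sqrt n.\tag{12}$$

Write $E_{t-1}$ for expectation given $X_1,\dots,X_{t-1}$. Apply Lemma 1 to $X_t$, holding all the other terms of eq. (11) fixed as $F$, and then average over the terms with $i>t$. This gives $E_{t-1}W_t\le W_{t-1}$.

Since $0\le L\le C_m$, changing $X_t$ changes $W_t$ by at most $C_m$. So $Y_t=W_t-E_{t-1}W_t$ has conditional mean zero and $|Y_t|\le C_m$. For $\theta>0$, bounding $e^{\theta y}$ by its chord on $[-C_m,C_m]$ gives

$$E_{t-1}e^{\theta(W_t-W_{t-1})}\le E_{t-1}e^{\theta Y_t}\le\cosh(\theta C_m)\le e^{\theta^2C_m^2/2}.$$

Hence $Ee^{\theta(W_n-W_0)}\le e^{n\theta^2C_m^2/2}$. Markov's inequality with $\theta=C_m^{-1}\sqrt{2\ln(1/\delta)/n}$ yields

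$$P\Big(W_n>W_0+C_m\sqrt{2n\ln(1/\delta)}\Big)\le\delta .$$

Together with eq. (12), this proves eq. (8).

To obtain eq. (9), take $\gamma=\bar\gamma^S$ in eq. (8) and compare $L_{S_C}$ with $L_S$. In case (a), $L_{S_C}\le L_S$ because the loss is nonnegative. In case (b), every triplet has loss 1 at $\gamma=0$, so its loss anywhere in $\mathcal H$ is within $C_LR$ of 1. Therefore

$$L_{S_C}-L_S=\xi\,(L_{S_C}-L_{S_N})\le2C_LR\,\xi\le C_L\beta|S|\,\xi=C_\beta\frac{\xi}{1-\xi}.\qquad ∎$$
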